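# How Resilient Can Worker Selection Be? A Sharp Threshold for Submodular Utilities Given by Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract—**In this paper, we ask whether a crowdsourcing platform that selects at most $b$ of $K$ workers can ensure that better workers do not lower its utility. The utility is a general monotone submodular function, accessed by value queries. A randomized selection rule is $\rho$-resilient if every pointwise improvement of this function preserves a $\rho$ fraction of the expected utility that the rule collects. We prove a sharp threshold at
$$\rho^*=\min_{0\le t\le 1}(2-t)^{-t}\approx 0.815 .$$
For each fixed $\rho<\rho^*$, a $\rho$-resilient rule attains a constant fraction of the optimum with $O(K^2b^2)$ queries. For each fixed $\rho>\rho^*$, a constant fraction requires $e^{\Omega(b)}$ queries once $K$ exceeds a constant multiple of $b^2$. Above the threshold, with polynomially many queries and $K$ a sufficiently large polynomial in $b$, the best ratio is $b^{-1+\ln\rho/\ln\rho^*}$, up to an arbitrarily small error in the exponent. In that regime, a rule that is never hurt by better workers has essentially the guarantee of hiring a single worker. The lower bound holds even for estimating the optimal value with fully known workers.

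**Index Terms—**Crowdsourcing, worker selection, submodular maximization, resilience, query complexity, online learning.

## I. INTRODUCTION

A crowdsourcing platform recruits a limited number of workers for each task. Their reports overlap, so the utility of a team is submodular, and greedy selection obtains a $1-1/e$ fraction of the optimum [2]. Yang *et al.* [1] combine greedy selection with upper confidence bounds (UCB) to learn worker performance. In their model, more effort or skill always gives better individual performance. One would like the platform to inherit this property, for two reasons.

1) The regret proof in [1] relies on it. Eq. (19) there asserts that, under the optimistic utility, the greedy team is at least as good as the team chosen greedily from the true utility. It would follow that raising performance values cannot lower the value of the greedy team.

2) It limits the harm that workers can do. It is argued informally in [1] that untruthful workers have little long-term influence. A basic requirement of this kind is that the platform should do about as well with a group of workers as it would if they contributed nothing.

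Greedy selection does not have this property. Take $b=2$ and four sites of value $1/2$. Three workers cover the sites $\{1,2\}$, $\{3,4\}$ and $\{2,3\}$. If they deliver with probabilities $(0.9,0.9,0)$, greedy selects the first two and obtains $1.8$. If the third worker becomes perfectly reliable, greedy selects it first and obtains $1.45$. The vanishing $(1-1/e)$-regret claimed in [1] is not at stake, since the standard analysis of UCB with an approximation oracle [4] avoids this step. The question is whether another selection rule can supply the missing property, exactly or up to a factor $\rho$.

Every $(1-1/e)$-approximation trivially has $\rho\ge 1-1/e$. In this paper, we determine how much further one can go for general submodular utilities given by value queries. Let $\gamma(\rho)=1-\ln\rho/\ln\rho^*$. We make three contributions.

1) We prove that, for fixed $\rho>\rho^*$ and $K\ge Cb^2$, a constant approximation ratio needs exponentially many queries in $b$. For any $\delta>0$ and $K$ a sufficiently large polynomial in $b$, polynomially many queries give a ratio of only $O(b^{-\gamma(\rho)+\delta})$. At $\rho=1$ the bound is $O(\log^2 b/b)$.

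2) We give matching randomized rules with polynomially many queries. Their ratio is constant for $\rho<\rho^*$ and $\Omega(b^{-\gamma(\rho)-\delta})$ for $\rho\ge\rho^*$. These rules may leave part of the budget unused.

3) We show that the same threshold governs platforms that learn independent, stationary workers over a polynomial number of tasks.

Section II discusses earlier work, and Section III states the problem. Section IV presents the static and online algorithms. Section V proves the lower bound, and Section VI concludes.

## II. RELATED WORK

### A. Learning to Select Workers

Chen *et al.* analyzed UCB with an approximation oracle [4]. Zhuo and Nagarajan [5] and Hu and Ghuge [6] recently obtained near-optimal semi-bandit regret for broad classes of monotone stochastic problems. Tajdini *et al.* studied regret against a robust greedy benchmark [7]. These results bound the utility of a learner on each instance separately. They do not ask how it changes when workers improve.

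### B. Monotonicity in Submodular Maximization

The ratio $1-1/e$ is optimal for polynomially many value queries [3]. Jalaly and Tardos noted that the value returned by a natural approximation algorithm can rise when sellers become unavailable, and designed their mechanisms around this difficulty [8]. That observation leaves open whether some other algorithm has a monotone value, perhaps by giving up utility on easy instances. Work on sensitivity [9] and consistency [10] restricts changes in the selected set rather than in its value.

The closest result is due to Dughmi and Vondrák [11]. They considered rules that maximize, within a factor $1-\epsilon$, over a fixed range of distributions on teams. For some small $\epsilon>0$, they showed that such rules have ratio $K^{-\Omega(1)}$ with polynomially many value queries. Their proof amplifies a symmetry gap [12] along nested hidden sets. For explicit coverage functions, in contrast, Poisson rounding gives a suitable range with ratio $1-1/e$ [13], [14].

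Maximizing over a fixed range within a factor $\rho$ implies $\rho$-resilience. Our lower bound therefore needs a weaker hypothesis than [11], and it identifies the threshold and the exponent in $b$. We take nested hidden sets from [11], the hiding of a redundant set from [15], and Poisson rounding from [13]. Our algorithm also uses gradient inequalities in the style of [16] and averaging along rays as in [17]. The new ingredients are a self-similar hard function and a matching heavy-tailed distribution of team sizes.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

Let $\mathcal W$ be a set of $K$ workers, and let $b\le K$ be the budget of each task.

### A. Platform Utility

A *utility* is a monotone submodular function $v:2^{\mathcal W}\to\mathbb R_+$ with $v(\emptyset)=0$. Write
$$\Psi_v(k|S)=v(S\cup\{k\})-v(S),\qquad \mathrm{OPT}(v)=\max_{|S|\le b}v(S).$$
If a random subset $X\subseteq S$ contains each member of $S$ with probability $r$, then
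$$\mathbb E[v(X)]\ge r\,v(S). \tag{1}$$
To see this, order $S$. The value $v(X)$ is at least the sum, over $k\in X$, of the marginal value of $k$ to its predecessors in $S$.

### B. Worker Model

We use the following instance of the model in [1]. Let $f$ be a utility with $f(\{k\})\le1$ for all $k$. Worker $k$ delivers with probability $\pi_k$, independently across workers and tasks. If $D$ is the set of workers who would deliver, a team is worth
$$v_\pi(S)=\mathbb E[f(S\cap D)].$$
For $\pi\le\pi'$, coupling the deliveries gives
$$0\le v_{\pi'}(S)-v_\pi(S)\le\sum_{k\in S}(\pi'_k-\pi_k). \tag{2}$$
When $\pi$ is the indicator vector $\mathbf 1_A$, we write $f_A(S)=f(S\cap A)$ for $v_\pi$.

An *online policy* knows the number $n$ of tasks, may query $f$, and observes the deliveries of the selected workers. Its expected average utility per task is denoted by $\bar U(\pi)$.

### C. Problem Formulation

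A *selection rule* is a randomized algorithm that queries a utility $v$ and returns a set $S$ with $|S|\le b$. Let $U(v)=\mathbb E[v(S)]$. Throughout, $\alpha,\rho\in(0,1]$.

**Definition 1.** *(Approximation and Resilience). A rule is $\alpha$-approximate if $U(v)\ge\alpha\,\mathrm{OPT}(v)$ for all $v$. It is $\rho$-resilient if $U(v')\ge\rho\,U(v)$ whenever $v'\ge v$ pointwise.*

We prove the lower bound for a less demanding task, in which the workers are known and no team has to be produced.

**Definition 2.** *(Estimator). An estimator receives a set $A\subseteq\mathcal W$, queries $f$ on arbitrary subsets of $\mathcal W$, and returns a random number in $[0,b]$ with mean $M(f,A)$. It is an $(\alpha,\rho)$-estimator if, for all $f$ as above and all $A\subseteq B$,*
$$\alpha\,\mathrm{OPT}(f_A)-1\le M(f,A)\le \mathrm{OPT}(f_A),\qquad M(f,B)\ge\rho M(f,A)-1. \tag{3}$$

An $\alpha$-approximate, $\rho$-resilient rule yields such an estimator with one extra query: run it on $f_A$ and report the value of its team.

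The function $t\ln(2-t)$ is strictly concave on $[0,1]$ and vanishes at both ends. Let $s\approx0.545$ be its maximizer, and put $\beta=2-s$. Then
$$\ln\beta=s/\beta,\qquad \rho^*=\beta^{-s}. \tag{4}$$

We also use Hoeffding's inequality [18]. Consider the mean of $N$ samples in $[0,1]$, drawn independently or uniformly without replacement. It deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-2Nt^2}$.

## IV. RESILIENT ALGORITHMS FOR WORKER SELECTION

Our rule samples a random number of workers from a distribution $x$. The best value of this procedure over all $x$ can only rise when the utility improves. We choose the law of the team size so that gradient ascent on $x$ obtains almost a $\rho^*$ fraction of that value.

### A. Static Approach

Fix $\epsilon\in(0,1)$. Let $Z>0$ have density $p(t)$ proportional to $(1+t^\epsilon)^{-3/\epsilon}$. Its mean is finite, and $tp(t)$ tends to zero at $0$ and at $\infty$. Define
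$$\sigma(t)=-\frac{(tp(t))'}{p(t)}=-1+\frac{3t^\epsilon}{1+t^\epsilon}.$$
Then
$$-1<\sigma(t)<2,\qquad 0\le t\sigma'(t)\le\epsilon. \tag{5}$$
Let $\mu=\mathbb E[(2-\sigma(Z))Z]$.

For $\theta>0$, put $\xi=\theta Z/\beta$ and $a=\mathbb E[1-e^{-\xi}]$. As $\theta\to0$, dominated convergence gives $a/\theta\to\mathbb E[Z]/\beta$ and $\mathbb E[\xi\min\{1,\xi\}]/\theta\to0$. We fix $\theta$, depending only on $\epsilon$, such that
$$\mathbb E[\xi\min\{1,\xi\}]\le\epsilon a. \tag{6}$$

For $z\in\mathbb R_+^K$, draw independent Poisson variables with means $\theta bz_k$, and let $R(z)$ contain the workers whose variable is positive. The function $G(z)=\mathbb E[v(R(z))]$ satisfies
$$\partial_kG(z)=\theta b\,\mathbb E[\Psi_v(k|R(z))]. \tag{7}$$
Hence $\nabla G$ is bounded, nonnegative and coordinatewise nonincreasing. For $x$ in the probability simplex $\Delta$ on $\mathcal W$, define
$$\Lambda(x)=\mathbb E[G(Zx/\beta)],\qquad d(x)=\mathbb E[(2-\sigma(Z))Z\,\nabla G(Zx)].$$
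Let $\Lambda^*(v)=\max_{x\in\Delta}\Lambda(x)$. This quantity is nondecreasing in $v$.

**Lemma 1.** *For all $x,x^*\in\Delta$,*
$$\Lambda(x^*)\le\frac{e^{2\epsilon}}{\rho^*}\Lambda(x)+\frac1\beta\langle d(x),x^*-x\rangle .$$

*Proof.* Put $\tau(t)=G(tx)$ and $h(t)=G(z)$, where $z=tx+tx^*/\beta$. Since $\nabla G$ is nonincreasing, $G(z)-G(z')\ge\langle\nabla G(z),z-z'\rangle$ for $z'\le z$. Adding the cases $z'=tx$ and $z'=tx^*/\beta$ gives
$$G(tx^*/\beta)\le 2h(t)-th'(t)-\tau(t).$$
Integration by parts gives $\int tph'=\int\sigma ph$. The boundary terms vanish because $G$ is bounded. Therefore
$$\Lambda(x^*)\le\int_0^\infty p\,[(2-\sigma)h-\tau]\,dt. \tag{8}$$

The monotonicity of $\nabla G$ also gives
$$h(t)\le\tau(t)+\frac t\beta\tau'(t)+\frac t\beta\langle\nabla G(tx),x^*-x\rangle .$$
We may substitute this into (8), as $2-\sigma>0$. A second integration by parts gives
$$\int(2-\sigma)tp\,\tau'=\int[\sigma(2-\sigma)+t\sigma']\,p\tau .$$
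Using $2-\beta=s$, we obtain
$$\Lambda(x^*)\le\int_0^\infty\Big[1+\frac{\sigma(s-\sigma)+t\sigma'}{\beta}\Big]p\tau\,dt+\frac1\beta\langle d(x),x^*-x\rangle. \tag{9}$$

Now $\sigma(s-\sigma)\le s(s-\sigma)$. By (4) and (5), the bracket in (9) is at most
$$1+(s-\sigma)\ln\beta+\epsilon\le e^\epsilon\beta^{s-\sigma}.$$
Also, by (5) and $\ln\beta<1$,
$$\ln\frac{\beta p(\beta t)}{p(t)}=-\int_t^{\beta t}\frac{\sigma(r)}r\,dr\ge-\sigma(t)\ln\beta-\epsilon .$$
The integral in (9) is thus at most $e^{2\epsilon}\beta^s\int\beta p(\beta t)\tau(t)\,dt=e^{2\epsilon}\Lambda(x)/\rho^*$. $\square$

---

**Algorithm 1** Static Resilient Selection

**Input:** utility $v$, budget $b$, parameter $\epsilon$.

**Output:** a set of at most $b$ workers.

1. Set $m\leftarrow\max_k v(\{k\})$. If $m=0$, return $\emptyset$.
2. Set $T\leftarrow\lceil K(2\mu\theta b/(\epsilon a))^2\rceil$, and let $x_1\in\Delta$ be uniform.
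3. For $r=1,\dots,T$:
   - Draw $Z'$ with density $(2-\sigma(t))tp(t)/\mu$, and draw $R'=R(Z'x_r)$.
   - Set $\hat d_r\leftarrow(\Psi_v(k|R'))_{k\in\mathcal W}$.
   - Let $x_{r+1}$ be the Euclidean projection of $x_r+\hat d_r/(m\sqrt{KT})$ onto $\Delta$.
4. Draw $r$ uniformly from $\{1,\dots,T\}$, draw $Z$, and draw $S=R(Zx_r/\beta)$.
5. Return $S$ if $|S|\le b$, and $\emptyset$ otherwise.

---

**Theorem 1.** *Fix $\rho<\rho^*$, and let $\epsilon=(\rho^*-\rho)/4$. Algorithm 1 makes $O(K^2b^2)$ queries and satisfies*
$$\rho\Lambda^*(v)\le U(v)\le\Lambda^*(v),\qquad \Lambda^*(v)\ge a\,\mathrm{OPT}(v). \tag{10}$$
*In particular, it is $\rho$-resilient and $\rho a$-approximate, where $a>0$ depends only on $\rho$.*

*Proof.* The number of queries is at most $K+(K+1)T$.

Let $x$ be uniform on an optimal team of size $b$. Given $Z$, each member lies in $R(Zx/\beta)$ with probability $1-e^{-\xi}$. By (1), $\Lambda^*\ge a\,\mathrm{OPT}$.

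Let $x^*$ maximize $\Lambda$, and put $\nu=1/(m\sqrt{KT})$. As in online gradient ascent [19], projection gives
$$\|x_{r+1}-x^*\|^2\le\|x_r-x^*\|^2-2\nu\langle\hat d_r,x^*-x_r\rangle+\nu^2Km^2 .$$
Summing, and using $\|x_1-x^*\|^2\le2$, yields $\sum_r\langle\hat d_r,x^*-x_r\rangle\le2m\sqrt{KT}$. By (7), the conditional mean of $\hat d_r$ is $d(x_r)/(\mu\theta b)$. For uniform $r$, it follows that
$$\mathbb E\langle d(x_r),x^*-x_r\rangle\le2\mu\theta bm\sqrt{K/T}\le\epsilon am\le\epsilon\Lambda^* .$$
Lemma 1 now gives
$$\mathbb E[\Lambda(x_r)]\ge\rho^*e^{-2\epsilon}(1-\epsilon)\Lambda^*\ge(\rho^*-3\epsilon)\Lambda^*.$$

It remains to bound the loss in Step 5. If $|S|>b$, then (1) gives $v(S)\le|S|\,\mathrm{OPT}/b$. Given $Z$, the size $|S|$ is at most a Poisson variable $N$ with mean $b\xi$, and
$$\mathbb E[N\mathbf 1_{\{N>b\}}\mid Z]=b\xi\,\mathbb P(N\ge b\mid Z)\le b\xi\min\{1,\xi\}.$$
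By (6), the expected loss is at most $\epsilon a\,\mathrm{OPT}\le\epsilon\Lambda^*$. This proves $U\ge\rho\Lambda^*$. The bound $U\le\Lambda^*$ holds whichever point $x_r$ is used.

Finally, $v'\ge v$ implies $U(v')\ge\rho\Lambda^*(v')\ge\rho\Lambda^*(v)\ge\rho U(v)$. $\square$

Above the threshold, we interpolate between Algorithm 1 and the best single worker.

**Theorem 2.** *Fix $\rho\in[\rho^*,1]$ and $\delta>0$. There is a $\rho$-resilient rule with $O(K^2b^2\log 2b)$ queries and ratio $\Omega(b^{-\gamma(\rho)-\delta})$. For $\rho=1$, the ratio $1/b$ is attained.*

*Proof.* The best single worker has value $m\ge\mathrm{OPT}/b$, and $m$ is nondecreasing in $v$. This settles $\rho=1$.

For $\rho<1$, choose $\rho_1<\rho^*$ close to $\rho^*$, and choose $\omega\in(0,1)$ slightly below $\ln\rho/\ln\rho_1$. We can thus arrange that $\rho_1^\omega>\rho$ and $1-\omega\le\gamma(\rho)+\delta$. Let $U_1$ and $\alpha_1$ be the expected utility and the ratio given by Theorem 1 for $\rho_1$. The quantity
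$$V(v)=U_1(v)^\omega(\alpha_1m)^{1-\omega}$$
is at least $\alpha_1b^{-(1-\omega)}\mathrm{OPT}(v)$. It also satisfies $V(v')\ge\rho_1^\omega V(v)$ for $v'\ge v$.

We build a rule whose expected utility is close to $V$. Assume $m>0$, as otherwise $v=0$. Since $\alpha_1m\le U_1\le bm$, the number
$$P=V/U_1=(\alpha_1m/U_1)^{1-\omega}$$
lies in $[\alpha_1/b,1]$. Fix a small $\zeta>0$. The value of a run of Algorithm 1 lies in $[0,\mathrm{OPT}]$ and has mean at least $\alpha_1\mathrm{OPT}$. By Hoeffding's inequality, the average $\hat U$ of $O(\log2b)$ runs is within a factor $e^{\pm\zeta}$ of $U_1$, except with probability $\zeta\alpha_1/b$.

Make one more independent run. Keep its team with probability $\hat P=\min\{1,(\alpha_1m/\hat U)^{1-\omega}\}$, taken as $1$ if $\hat U=0$, and otherwise return $\emptyset$. The resulting utility $U=U_1\mathbb E[\hat P]$ obeys
$$(1-\zeta)e^{-\zeta}\le U/V\le e^\zeta+\zeta .$$
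Since $\rho_1^\omega>\rho$, the rule is $\rho$-resilient for small enough $\zeta$. $\square$

### B. UCB-based Online Approach

We now put Algorithm 1 in place of the greedy step of the learner in [1]. Suppose worker $k$ has been selected $N_k$ times, with empirical delivery rate $\tilde\pi_k$. Set
$$\bar\pi_k=\min\big\{1,\ \tilde\pi_k+\sqrt{\ln(Kn)/N_k}\big\},$$
with $\bar\pi_k=1$ if $N_k=0$. For each task, run Algorithm 1 on $v_{\bar\pi}$.

Queries to $f$ suffice for this. We have $m=\max_k\bar\pi_kf(\{k\})$. In Step 3, simulate a delivery set $D$ from $\bar\pi$. Use $\bar\pi_k\Psi_f(k|R'\cap D)$ as the $k$-th coordinate of $\hat d_r$ if $k\notin R'$, and use zero otherwise. These coordinates have the correct mean and lie in $[0,m]$, which is all that Theorem 1 uses.

**Theorem 3.** *Fix $\rho<\rho^*$, and let $r_n=\big(K+2+4\sqrt{Kbn\ln(Kn)}\big)/n$ for $n\ge2$. In the worker model of Section III, this policy makes $O(K^2b^2)$ queries per task. For all $\pi\le\pi'$, it satisfies*
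$$\bar U(\pi)\ge\rho a\,\mathrm{OPT}(v_\pi)-r_n,\qquad \bar U(\pi')\ge\rho\,\bar U(\pi)-r_n .$$

*Proof.* Every team is produced by Steps 4 and 5 from some point of $\Delta$. Hence $\bar U(\pi)\le\Lambda^*(v_\pi)$.

Call a task *good* if, at its start, $|\tilde\pi_k-\pi_k|\le\sqrt{\ln(Kn)/N_k}$ for every observed worker. By Hoeffding's inequality and a union bound over workers and sample counts, each task is good with probability at least $1-2/(Kn)$.

On a good task, $\bar\pi\ge\pi$. By (10), the conditional expected value of the team under $v_{\bar\pi}$ is then at least $\rho\Lambda^*(v_\pi)$. By (2), the total overestimate on good tasks is at most
$$K+\sum_k\sum_{N=1}^{n_k}2\sqrt{\ln(Kn)/N}\le K+4\sqrt{Kbn\ln(Kn)},$$
where $n_k$ is the final count of worker $k$ and $\sum_kn_k\le bn$. Since $\rho\Lambda^*(v_\pi)\le b\le K$, the tasks that are not good cost at most $2$ in expectation. Thus
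$$\rho\Lambda^*(v_\pi)-r_n\le\bar U(\pi)\le\Lambda^*(v_\pi).$$
Both claims follow from (10) and the monotonicity of $\Lambda^*$. $\square$

## V. THEORETICAL LOWER BOUND ANALYSIS

We now show that the threshold and the exponent of Section IV cannot be improved.

**Theorem 4.** *For every $\lambda\in(\rho^*,1)$ there is an integer $L$ with the following property. Let $b\ge2$, $J\ge1$, $Q\ge1$ and $K\ge6b^2L^J$ be integers. Every $(\alpha,\rho)$-estimator that makes at most $Q$ queries satisfies*
$$\alpha\rho^J\le\lambda^J+\frac{12L^2J\ln(Qb)}{b}. \tag{11}$$

The proof enlarges the set of delivering workers $J$ times. At each step the old workers disappear among the new ones, and the enlarged set looks like the old one with its utility multiplied by about $\lambda$. Resilience lets the estimate fall only by a factor $\rho$ per step.

*Proof.* We use two lemmas, proved in Appendices A and B. The first supplies the function for a single step.

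**Lemma 2.** *For $\lambda\in(\rho^*,1)$, there are an integer $L\ge6$, a number $\lambda_L\in(0,\lambda]$ and a continuous function $\Phi:\mathbb R_+^2\to\mathbb R_+$ such that:*

1. *Away from the origin, both partial derivatives of $\Phi$ are continuous, nonnegative and nonincreasing in both variables.*
2. *$\Phi(u,0)=u^s$.*
3. *$\Phi(u,w)=\lambda_L(u+w)^s$ whenever $u\le2w/L$.*
4. *Away from the origin, $\Phi(u,w)/(u+w)$ is nonincreasing in both variables.*

The second is a variant of a criterion of Lovász [20].

**Lemma 3.** *Let $g_1,g_2$ be monotone submodular set functions. Suppose that $g_2(S)\le g_1(S)$ implies $\Psi_{g_2}(k|S)\le\Psi_{g_1}(k|S)$ for all $k$. Then $\min\{g_1,g_2\}$ is monotone and submodular.*

Let $q=\lceil2L^2\ln(Qb)\rceil$, so that $2\le q\le3L^2\ln(Qb)$. We may assume $q\le b$, since otherwise the right side of (11) exceeds $1$.

*1) The instances.* For $0\le j\le J$, put
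$$c_j=\lambda_L^{\,j}\,b^{1-s},\qquad \psi_j(u)=\min\{u,\ (j+1)q+c_ju^s\}.$$
For a set $A$ of size $bL^j$, define
$$g_{j,A}(S)=\min\{b,\ \psi_j(|S\cap A|)+|S\setminus A|\}.$$
As $\psi_j$ is concave and nondecreasing, this is a utility. Its singleton values are at most $1$.

Now let $j<J$ and $A\subset B$, with $|A|=bL^j$ and $|B|=bL^{j+1}$. For a set $S$, write $u=|S\cap A|$ and $w=|S\cap(B\setminus A)|$. Define
$$
\begin{aligned}
\phi_j(u,w)&=\min\{u+w,\ (j+1)q+c_j\Phi(u,w)\},\\
\chi_j(u,w)&=\min\{\psi_j(u)+w,\ q+\phi_j(u,w)\},\\
f_{j,A,B}(S)&=\min\{b,\ \chi_j(u,w)+|S\setminus B|\}.
\end{aligned}
$$

We check that $f_{j,A,B}$ is a utility. By Lemma 2(1), $g_2=(j+1)q+c_j\Phi$ is monotone and submodular on subsets of $B$. If $g_2(S)\le|S|$, then $S\ne\emptyset$, and Lemma 2(4) gives, for $k\in B\setminus S$,
$$g_2(S\cup\{k\})\le g_2(S)\frac{|S|+1}{|S|}\le g_2(S)+1 .$$
By Lemma 3, $\phi_j$ is monotone and submodular. Its marginal values are at most $1$, and $\phi_j(u,0)=\psi_j(u)$.

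Consequently, every marginal value of $q+\phi_j$ is at most the corresponding marginal value of $\psi_j(u)+w$. Lemma 3 therefore applies to $\chi_j$ as well. Adding $|S\setminus B|$ and truncating at $b$ preserve monotonicity and submodularity. Finally, $0\le f_{j,A,B}(S)\le|S|$.

*2) Two identities.* Since $q+\phi_j(u,w)\ge q+\psi_j(u)$, we have
$$\chi_j(u,w)=\psi_j(u)+w\qquad\text{if }w\le q. \tag{12}$$
We also claim that
$$\chi_j(u,w)=\psi_{j+1}(u+w)\qquad\text{if }u+w\le q\ \text{ or }\ u\le2w/L. \tag{13}$$
If $u+w\le q$, both sides equal $u+w$. If $u\le2w/L$, Lemma 2(3) shows that $\chi_j$ is the least of the three numbers
$$u+w,\qquad (j+1)q+c_ju^s+w,\qquad (j+2)q+c_{j+1}(u+w)^s .$$
Suppose the second is below the first. Then $u>q+c_ju^s$. Since $w\ge u$ and $(q+c_jt^s)/t$ is decreasing, also $w>q+c_jw^s$. The second number is then at least $(j+2)q+c_j(u^s+w^s)$, which is at least the third. So the second number can always be dropped, and (13) follows.

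*3) Hiding either set.* Let $(A,B)$ be a uniformly random nested pair of the given sizes, and fix a query $S$.

First condition on $A$. Fix $X\subseteq S\setminus A$ of size $\min\{2b,|S\setminus A|\}$. A union bound over the $q$-subsets of $X$ gives
$$\mathbb P(|X\cap B|\ge q)\le(2b|B|/K)^q\le3^{-q}.$$
Suppose $|X\cap B|<q$. If $X=S\setminus A$, then (12) gives $f_{j,A,B}(S)=g_{j,A}(S)$. Otherwise $|S\setminus B|\ge2b-q\ge b$, and both functions equal $b$. Hence
$$\mathbb P\big(f_{j,A,B}(S)\ne g_{j,A}(S)\mid A\big)\le3^{-q}\le\frac1{Qb}. \tag{14}$$

Next condition on $B$, and put $N=|S\cap B|$. By (13), $f_{j,A,B}(S)=g_{j+1,B}(S)$ unless $N>q$ and $u>2N/(L+2)$. The variable $u$ is hypergeometric with mean $N/L$. Moreover, $2/(L+2)\ge3/(2L)$ for $L\ge6$. Hoeffding's inequality gives
$$\mathbb P\big(f_{j,A,B}(S)\ne g_{j+1,B}(S)\mid B\big)\le e^{-q/(2L^2)}\le\frac1{Qb}. \tag{15}$$

*4) The chain.* Let $M_j$ be the average of $M(g_{j,A},A)$ over all sets $A$ of size $bL^j$.

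Fix $A$ and the random seed of the estimator. Its queries on $(g_{j,A},A)$ then do not depend on $B$. By (14), with probability at least $1-1/b$, the run on $(f_{j,A,B},A)$ receives the same answers and gives the same output. Outputs lie in $[0,b]$, so
$$\mathbb E[M(f_{j,A,B},A)]\ge M_j-1 .$$
The same argument with $B$ fixed, using (15), gives
$$M_{j+1}\ge\mathbb E[M(f_{j,A,B},B)]-1 .$$
Applying (3) to $f_{j,A,B}$ links these two inequalities and yields
$$M_{j+1}\ge\rho M_j-3 .$$

At the start of the chain, $\psi_0(b)=b$, so $M_0\ge\alpha b-1$. At the end, the optimum is at most $\psi_J(b)$. Thus
$$\alpha\rho^Jb-3J-1\le M_J\le(J+1)q+\lambda^Jb .$$
Since $(J+1)q+3J+1\le4Jq\le12L^2J\ln(Qb)$, inequality (11) follows. $\square$

**Corollary 1.** *Fix $\rho\in(\rho^*,1]$, let $b\ge2$, and consider an $(\alpha,\rho)$-estimator with at most $Q\ge1$ queries.*

1. *For each fixed $\alpha$, there are $C,c>0$ such that $K\ge Cb^2$ implies $Q\ge e^{cb}/b$.*
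2. *For each $\delta>0$, there is $C$ such that $K\ge b^C$ implies*
$$\alpha\le C\,\ln b\,\ln(Qb)\;b^{-\gamma(\rho)+\delta}.$$
*For $\rho=1$, this holds with $\delta=0$.*

*The same bounds hold for $\alpha$-approximate, $\rho$-resilient selection rules, with $Q+1$ in place of $Q$.*

*Proof.* For the first claim, take $\lambda\in(\rho^*,\rho)$ and a constant $J$ with $(\lambda/\rho)^J\le\alpha/2$. Then (11) gives $\ln(Qb)\ge\alpha\rho^Jb/(24L^2J)$.

For the second, take $\lambda$ so close to $\rho^*$ that $\ln\rho/\ln\lambda\le1-\gamma(\rho)+\delta$. When $\rho=1$, any $\lambda$ works with $\delta=0$. Let $J=\lceil\ln b/\ln(1/\lambda)\rceil$. Then $6b^2L^J$ is polynomial in $b$, $\lambda^J\le1/b$, and $\rho^{-J}\le\rho^{-1}b^{\ln\rho/\ln\lambda}$. Substituting into (11) proves the claim. $\square$

**Corollary 2.** *Fix $\alpha$ and $\rho>\rho^*$, and take $C,c$ from Corollary 1(1). Let $b\ge2$ and $K\ge Cb^2$. Suppose an online policy makes at most $Q$ queries over $n$ tasks, where $Q+n<e^{cb}/b$. Suppose also that it always achieves $\bar U(\mathbf 1_A)\ge\alpha\,\mathrm{OPT}(f_A)-1$. Then, for some $f$ and some $A\subset B$,*
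$$\bar U(\mathbf 1_B)<\rho\,\bar U(\mathbf 1_A)-1 .$$

*Proof.* Given $A$, simulate the policy and report its average utility, using $n$ further queries. If the conclusion failed, this would be an $(\alpha,\rho)$-estimator, contrary to Corollary 1(1). $\square$

**Remark 1.** *The threshold is also sharp for learning platforms.*

In Theorem 3, $r_n\le1$ after polynomially many tasks. Its guarantees are then those that Corollary 2 excludes for $\rho>\rho^*$ and large $b$. The harmful workers in Corollary 2 do not lie or shirk. They only change from never delivering to always delivering.

**Remark 2.** *The comparison in Eq. (19) of [1] can be restored up to any factor below $\rho^*$.*

Let $S(v)$ be the output of Algorithm 1. For any two utilities $v$ and $\bar v$,
$$\mathbb E[\bar v(S(\bar v))]\ge\rho\Lambda^*(\bar v)\ge\rho\,\mathbb E[\bar v(S(v))].$$
Conversely, this comparison implies $\rho$-resilience. No constant-factor rule with polynomially many queries satisfies it for all utilities, $b$ and $K$ with a fixed $\rho>\rho^*$.

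**Remark 3.** *The lower bound concerns general utilities and large worker pools.*

It does not apply to structured classes such as explicit coverage functions [14]. Algorithm 1 is meant to show that the bound is tight. Its constant ratio is not optimized and is not claimed to approach $1-1/e$.

## VI. CONCLUSION

We have determined how far a platform can protect its utility against improvements in its own workers, for general submodular utilities given by value queries. With polynomially many queries, a constant approximation is compatible with every resilience factor below $\rho^*\approx0.815$. On sufficiently large polynomial-size worker pools it is compatible with none above, and the optimal loss exponent in $b$ is $1-\ln\rho/\ln\rho^*$. Two questions remain open: whether a constant ratio is possible at exactly $\rho^*$, and how resilient a $(1-1/e)$-approximation can be.

## APPENDIX A
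## PROOF OF LEMMA 2

*1) Construction.* For an integer $L\ge6$, put
$$\eta=\frac2L,\qquad \ell=1+(1-s)\eta,\qquad y=\frac\beta\ell,\qquad \lambda_L=\rho^*\Big(\frac{1+\eta}{\ell}\Big)^{1-s}.$$
Then $1<y<2$ and $\eta<1/y$. Since $\lambda_L\to\rho^*$, we can fix $L$ with $\lambda_L\le\lambda$.

For $0\le r\le t$ and $t>0$, let
$$\Theta(t,r)=t^s+\frac s\beta\,r\,t^{s-1}.$$
Set $\Phi(0,0)=0$, and elsewhere define
$$
\Phi(u,w)=\begin{cases}
\lambda_L(u+w)^s,& u\le\eta w,\\
y^{-s}\,\Theta(w,yu),&\eta w\le u\le w/y,\\
y^{-s}\,\Theta(yu,w),& u\ge w/y .
\end{cases}
$$
Properties (2) and (3) are immediate.

*2) The pieces join smoothly.* The first two pieces equal $w^s$ times a function of $r=u/w$. These functions are $\lambda_L(1+r)^s$ and $y^{-s}(1+sr/\ell)$. At $r=\eta$, both have value $\rho^*\ell^{s-1}(1+\eta)$ and derivative $s\rho^*\ell^{s-1}$.

For the other boundary, we compute
$$\Theta_r=\frac s\beta t^{s-1},\qquad \Theta_t=\frac s\beta t^{s-1}\Big(\beta-(1-s)\frac rt\Big).$$
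Both are positive. They agree at $r=t$, because $\beta-(1-s)=1$. Hence the last two pieces have the same value and gradient on the ray $w=yu$. Thus $\Phi$ is continuously differentiable away from the origin. It is continuous at the origin by homogeneity.

*3) Diminishing returns.* All second derivatives of the first piece are negative. For the other two pieces,
$$\Theta_{rr}=0,\qquad \Theta_{tr}=-\frac{s(1-s)}\beta t^{s-2},\qquad \Theta_{tt}=-s(1-s)t^{s-3}(t-r)$$
are nonpositive. Together with the continuity of the gradient, this proves Property (1).

*4) The ratio.* For fixed $w>0$, the function $\Phi-(u+w)\Phi_u$ is continuous in $u$ and has piecewise derivative $-(u+w)\Phi_{uu}\ge0$. At $u=0$ it equals $\lambda_L(1-s)w^s>0$.

In the same way, for fixed $u>0$, the function $\Phi-(u+w)\Phi_w$ is nondecreasing in $w$. At $w=0$ it equals $u^s(1-s/(\beta y))>0$.

Both partial derivatives of $\Phi/(u+w)$ are therefore nonpositive. Along either axis, the ratio is a multiple of $(u+w)^{s-1}$ and also decreases. This proves Property (4). $\square$

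## APPENDIX B
## PROOF OF LEMMA 3

Let $g=\min\{g_1,g_2\}$, which is clearly monotone. Take two sets $S$ and $S'$. If the same $g_i$ attains the minimum at both, the submodular inequality for $g$ follows from that for $g_i$.

Otherwise, we may assume $g(S)=g_2(S)$ and $g(S')=g_1(S')$. Add the members of $S'\setminus S$ to $S$ one at a time. By the hypothesis, $g_2$ rises no more than $g_1$ at each step, so the inequality $g_2\le g_1$ persists. Therefore
$$
\begin{aligned}
g(S\cup S')-g(S)&\le g_1(S\cup S')-g_1(S)\\
&\le g_1(S')-g_1(S\cap S')\\
&\le g(S')-g(S\cap S'),
\end{aligned}
$$
as required. $\square$
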